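\documentclass{article}
\usepackage[a4paper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\mean}[1]{\mathbb{E}\left(#1\right)}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Gen}{\mathcal{C}}
\newcommand{\Dist}{\mathcal{D}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\title{Counts of hidden birth events identify time-dependent, non-heritable life histories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dated phylogenetic trees determine the rates of a time-dependent birth-death process once the number of hidden birth events on each branch is added. That result assumes that all individuals alive at the same time have the same rates. Here, we ask whether the same data reveal how individuals differ from one another. Each individual draws its own birth, death and sampling rate trajectories, independently of its ancestors, from an unknown distribution that changes with its date of birth. Giving birth leaves the mother unchanged. This covers age dependence, latent periods, superspreading and carriers that are never sampled. Under continuity, moment and positivity conditions, we prove that the distribution of the tree and the counts determines, for every date of birth, the joint distribution of an individual's realized birth rate trajectory and sampling time, provided that at each date either all newborns or none are immediately fertile. This proviso cannot be dropped. If a birth is counted only when the lineage passes to the newborn, the proviso is not needed, and the model is identified exactly up to individuals that are never fertile and never sampled. Finally, the hidden birth counts can be replaced by evolutionary distances made of independent bursts with a common, unknown distribution.
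\end{abstract}

\section{Introduction}
Birth-death models used in phylodynamics usually give the same rates to all individuals alive at a given time. Even under this assumption, time-dependent rates cannot be recovered from a dated tree, because large congruence classes of models share one distribution of trees \citep{LP20,L21}. Identifiability holds after restricting the shape of the rate trajectories \citep{LT23}, or when samples taken through time remain in the population \citep{T25}.

\citet{DS26} recently found another remedy. A birth event on a branch is hidden if only one of the two resulting lineages leads to a sample. Such events leave a trace in the sequences when mutations arise in bursts at birth \citep{M20,D25}. For individuals with identical rates, their number on a branch is Poisson distributed \citep{B12,DS26}. Dieselhorst and Stadler showed that the Poisson means distinguish all members of a congruence class. They also showed that these means can be recovered from Poisson or gamma distributed bursts.

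In many populations, however, individuals are not alike. The risk of extinction may depend on the age of a species \citep{A16}. Hosts pass through a latent period, differ widely in infectiousness \citep{LS05}, and change the timing of their transmissions in the course of an epidemic \citep{A20}. Trees can be completely blind to such structure. If the birth rate depends on time only and samples are taken at the present, then death rates that depend on age or on a non-heritable trait produce the same trees as a model without any structure \citep{LS13}. Likelihood methods exist for lifetime distributions that stay fixed through time \citep{LAS14,A16}, and \citet{CH14} studied the identifiability of age-dependent processes from population sizes. We are not aware of a nonparametric identifiability result that allows the differences between individuals, their change through time and the sampling process all to be unknown.

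Here, we ask whether counts of hidden birth events are enough in this situation. We consider general branching processes \citep{J75} in which each individual has its own random rate trajectories, as in epidemic models with varying infectivity \citep{F21}. The trajectories are not inherited, and giving birth does not change them. The unknown is now a probability distribution on trajectories for every date of birth. The counts are in general neither Poisson distributed nor independent between branches, and the data do not say which branch at a branching point is the mother.

We show that these models are nevertheless identifiable, under continuity, moment and positivity conditions and one condition on the fertility of newborns. Thus, one integer per branch of the dated tree determines the distribution of the complete genealogy, including the clades that left no sample. We then characterize the congruence classes that arise if only the newborn carries the trace of a birth, as is natural for a transmission bottleneck. Finally, we remove all parametric assumptions on the distribution of bursts. For age-dependent death with extant sampling, the Appendix gives an explicit reconstruction from mean counts.

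\section{Results}
We first define the models. Time $\tau$ is measured backwards from the present. The population starts with one individual born at a fixed time $T$ and is conditioned on yielding at least one sample.

\begin{definition}[Life-history model]
Each individual receives an independent copy of a random type $\xi$, with values in an arbitrary measurable space. Given its type, an individual born at time $b$ gives birth at rate $\lambda(b,\tau)$, dies unsampled at rate $\mu(b,\tau)$, and is sampled and removed at rate $\psi(b,\tau)$, for $0\le\tau\le b\le T$. If it is alive at the present, it is sampled with probability $\rho(b)$. These four quantities are jointly measurable functions of the times and of $\xi$. We suppress $\xi$ and treat them as random variables.
\end{definition}

We will use the following assumptions.
\begin{itemize}
\item[(A1)] $\lambda,\mu,\psi,\rho$ are continuous in probability on $0\le\tau\le b\le T$. Moreover, $\lambda+\mu+\psi\le K$ for a random variable $K=K(\xi)$ with $\mean{\e^{\delta K}}<\infty$ for some $\delta>0$.
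\item[(A2)] $P(\lambda(b,\tau)>0)>0$ whenever $0<\tau<b$, and an individual born at any time $b>0$ is sampled with positive probability (averaged over its type).
\item[(A3)] For each $b$, either $\lambda(b,b)>0$ almost surely or $\lambda(b,b)=0$ almost surely.
\end{itemize}
Individual trajectories may jump, and some types may never be sampled. For example, let $f$ be positive and continuous. The conditions on the birth rate hold for superspreading, $\lambda=Zf(b,\tau)$ with $Z$ gamma distributed. They also hold for a latent period, $\lambda=f(b,\tau)\mathbf{1}_{\{b-\tau>Z\}}$, and for combinations of the two.

Types can be relabeled, and the rates of an individual after its removal have no effect. The parameter to be identified is therefore the following.

\begin{definition}[Life law]
The life of an individual born at $b$ is the pair $(\Lambda,\sigma)$. Here, $\Lambda(\tau)=\lambda(b,\tau)\mathbf{1}_{\{\text{alive at }\tau\}}$ is its realized birth rate, regarded as the measure $\Lambda(\tau)\dd\tau$, and $\sigma\in[0,b]\cup\{\varnothing\}$ is its sampling time, with $\varnothing$ meaning unsampled. The distribution $\Pi_b$ of this pair is the life law at $b$. An individual with life $(0,\varnothing)$ is called inert.
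\end{definition}

Given its life, an individual gives birth according to a Poisson process with intensity $\Lambda$. The life laws thus determine the distribution of the complete genealogy, that is, of who gives birth to whom and who is sampled at what time.

The data are the dated tree $\T$ of the samples and the numbers $\B=\{B_i\}$ of hidden birth events on its branches. We put the two subtrees at each branching point in random order and encode a tree with counts recursively. It is either $v=(j;\sigma)$, a single branch with count $j$ that ends in a sample at time $\sigma$, or $v=(j;t;v_1,v_2)$, a stem with count $j$ that splits at time $t>0$ into $v_1$ and $v_2$. We write $|v|$ for the time at which the stem ends, $V_s$ for the set of trees with $|v|\le s$, and $v^+$ for $v$ with its stem count raised by one. Branches of length zero are allowed. Densities refer to Lebesgue measure for positive times and to counting measure for everything else, including sampling at $\sigma=0$.

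A \emph{history} is a word $h=bt_1\dots t_n$ with $T\ge b\ge t_1\ge\dots\ge t_n>0$ and $n\ge0$. It describes an individual born at $b$ whose first $n$ offspring are born at $t_1,\dots,t_n$. We denote its last entry by $|h|$ and its extension by a further birth at $u$ by $hu$. Given the type, its density is
\begin{align}
W_h=G(b,|h|)\prod_{i=1}^n\lambda(b,t_i),\qquad G(b,\tau)=\e^{-\int_\tau^b(\lambda+\mu+\psi)(b,u)\dd u}. \label{eq:W}
\end{align}
An individual born at $b$ and alive at $s$ generates, together with its later offspring, a tree starting at $s$. Given the type, let $U(b,s)$ be the probability that this tree is non-empty and $M_{b,s}$ its density on $V_s$. With $s=|h|$, we set
\begin{align*}
J(h)&=\mean{W_h}, & L_h(v)&=\mean{W_hM_{b,s}(v)},\\
Q(h)&=\mean{W_hU(b,s)}, & Y(h)&=J(h)-Q(h).
\end{align*}
Thus $L_h$ has total mass $Q(h)$. For a one-letter history, $J(b)=1$, and $q(b)=Q(b)$ is the probability that a newborn is \emph{successful}, meaning that it or one of its descendants is sampled. The likelihood of $(\T,\B)$ is $L_T/q(T)$.

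For functions $f$ and $g$ on the same set, let
\begin{align*}
(f\odot g)(v_1,v_2)=\tfrac12\left[f(v_1)g(v_2)+g(v_1)f(v_2)\right].
\end{align*}
We write $f\propto g$ if the two differ by a non-zero constant factor. Primes always refer to a second model.

\begin{lemma}\label{lem:rec}
Assume (A1) and (A2). The densities can be chosen such that $J$, $Q$, $Y$ and $L$ are jointly continuous in all positive times in their arguments, and
\begin{align}
L_h(0;t;v_1,v_2)&=(L_{ht}\odot L_t)(v_1,v_2), \label{eq:node}\\
L_h(v^+)&=\int_{|v|}^{|h|}\left[Y(u)L_{hu}(v)+Y(hu)L_u(v)\right]\dd u. \label{eq:hidden}
\end{align}
The function $q$ is continuous on $[0,T]$ and positive on $(0,T]$. For $s>0$, we have $U(b,s)>0$ almost surely on the event $\{\lambda(b,s)>0\}$. In particular, $Q(h)>0$ and hence $L_h\neq0$ for $h=bs,\,bss,\,bsss,\dots$ whenever $b>s$.
\end{lemma}
The proof is given in Appendix~\ref{sec:rec}. The two terms in \eqref{eq:hidden} correspond to the newborn and the mother leaving no sample.

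Equation~\eqref{eq:node} presents a branching point as a symmetric product of a mother and a newborn. As is common for models with latent variables \citep{AMR09}, we will use the uniqueness of such a decomposition. An elementary case suffices.

\begin{lemma}\label{lem:factor}
Let $f$ and $g$ be real functions, neither identically zero. Then $f\odot g\ne0$, so non-zero factors can be cancelled. If $f'\odot g'\propto f\odot g$, then either $f'\propto f$ and $g'\propto g$, or $f'\propto g$ and $g'\propto f$.
\end{lemma}
\begin{proof}
Regard each function as a linear form on the finitely supported functions. The quadratic form of $f\odot g$ is the product of the two linear forms. A real vector space is not the union of two proper subspaces, so this product is non-zero. For the same reason, $\ker g\subset\ker f'\cup\ker g'$ implies that $\ker g$ lies in one of these two kernels. Hence $g\propto f'$ or $g\propto g'$, and we cancel this factor.
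\end{proof}

The next lemma recovers a life law from histories that end in two coinciding times. Its last part is the standard argument that a Cox process determines its random intensity \citep{K17}.

\begin{lemma}\label{lem:life}
Consider two sets of rates satisfying (A1), and fix $b>0$ and $c>0$. Suppose that $L'_h(0;\sigma)=cL_h(0;\sigma)$ for all $\sigma$ and all histories $h$ starting with $b$. Suppose also that $J'(h)=cJ(h)$ for those among them whose last two entries are equal. Then $\Pi'_b=c\,\Pi_b+(1-c)\delta_{(0,\varnothing)}$.
\end{lemma}
\begin{proof}
Let $h=bt_1\dots t_n$ with $n\ge1$ and $s=t_n$. Define the finite measures
\begin{align*}
\nu(A)=c\,\mean{W_h\mathbf 1_{\{\lambda(b,s)\in A\}}},\qquad \nu'(A)=\mean{W'_h\mathbf 1_{\{\lambda'(b,s)\in A\}}}.
\end{align*}
They have no mass at zero, because $W_h$ contains the factor $\lambda(b,s)$. For $j\geq1$, their $j$-th moments are $cJ$ and $J'$ evaluated at $h$ followed by $j$ copies of $s$, and so they agree. Thus $x\,\nu(\mathrm dx)$ and $x\,\nu'(\mathrm dx)$ have the same moments of all orders. By (A1), they have an exponential moment and are therefore equal. Hence $\nu=\nu'$, and comparing total masses gives $J'(h)=cJ(h)$ for all histories with $n\ge1$.

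Let $N$ be the set of times at which the individual gives birth. The density of $N=\{t_1,\dots,t_n\}$ is $J(h)-\int_0^{|h|}J(hu)\dd u$. The joint density of this event and of sampling at $\sigma$ is $L_h(0;\sigma)$, also for $n=0$. The law of $(N',\sigma')$ is therefore $c$ times the law of $(N,\sigma)$, except for an additional mass $1-c$ on the outcome with no birth and no sample. For measurable $0\le f\le1$, the conditional mean of $\prod_{t\in N}(1-f(t))$ given the life is $\e^{-\int f\Lambda}$. Consequently, for every measurable set $A$,
\begin{align*}
\mean{\e^{-\int f\Lambda'}\mathbf 1_{\{\sigma'\in A\}}}=c\,\mean{\e^{-\int f\Lambda}\mathbf 1_{\{\sigma\in A\}}}+(1-c)\mathbf 1_{\{\varnothing\in A\}}.
\end{align*}
Analytic continuation in a scalar multiple of $f$ extends this to all bounded $f\ge0$. The claim follows from the uniqueness of Laplace functionals.
\end{proof}

\subsection{Identifiability from trees and hidden birth events}
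Our main result holds for sampling at the present, through time, or both.

\begin{theorem}\label{th:main}
Two life-history models satisfying (A1)--(A3) yield the same distribution of $(\T,\B)$ if and only if $\Pi_b=\Pi'_b$ for all $b\in(0,T]$.
\end{theorem}

The proof has to tell mothers from newborns, although in the classical birth-death process there is no difference between them. The following lemma handles this degeneracy. Giving birth is evidence of a high birth rate, so a further birth can be uninformative about the mother's future only if the birth rate is not random.

\begin{lemma}\label{lem:var}
Assume (A1)--(A3) and let $s>0$. If $L_{ss}\ne0$ and $L_{sss}=\kappa L_{ss}$ for a real number $\kappa$, then $\lambda(s,s)=\kappa>0$ almost surely and $L_{ss}=\kappa L_s$.
\end{lemma}
\begin{proof}
Let $X=\lambda(s,s)$, so that $W_{ss}=X$, $W_{sss}=X^2$ and $W_{ssss}=X^3$. Since $L_{ss}\neq0$, assumption (A3) gives $X>0$ almost surely, and then also $U(s,s)>0$ almost surely. We evaluate $L_{sss}=\kappa L_{ss}$ at the trees $(0;s;v_1,v_2)$, use \eqref{eq:node} and cancel $L_s$. This gives $L_{ssss}=\kappa L_{sss}$. Integrating both identities, we find
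\begin{align*}
\mean{X(X-\kappa)^2U(s,s)}=Q(ssss)-2\kappa Q(sss)+\kappa^2Q(ss)=0.
\end{align*}
Hence $X=\kappa$ almost surely, and $L_{ss}=\mean{XM_{s,s}}=\kappa L_s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Equal life laws give equally distributed data. For the converse, let $c(t)=q'(t)/q(t)$, which is positive and continuous on $(0,T]$. Equality of the distributions means that $L'_T=c(T)L_T$ almost everywhere. By continuity, this holds on all of $V_T$.

\emph{Step 1: newborns correspond to newborns.} We claim that $L'_t=c(t)L_t$ for $0<t<T$. The total masses fix the constant, so it is enough to show $L'_t\propto L_t$. Suppose that this fails. By \eqref{eq:node},
\begin{align*}
L'_{Tt}\odot L'_t\propto L_{Tt}\odot L_t,
\end{align*}
and Lemma~\ref{lem:factor} gives $L_t\propto L'_{Tt}$. Evaluating this relation at the trees $(0;t;v_1,v_2)$ yields
\begin{align*}
L_{tt}\odot L_t\propto L'_{Ttt}\odot L'_t .
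\end{align*}
The right-hand side is non-zero. Therefore $L_{tt}\ne0$ and, by Lemma~\ref{lem:factor}, $L_{tt}\propto L'_t$. Evaluating this new relation at the same trees yields
\begin{align*}
L_{ttt}\odot L_t\propto L'_{tt}\odot L'_t .
\end{align*}
The left-hand side is non-zero, because $L_{tt}\ne0$ implies $P(\lambda(t,t)>0)>0$ and thus $Q(ttt)>0$. Hence $L_{ttt}\propto L'_t\propto L_{tt}$. Lemma~\ref{lem:var} now gives $L_t\propto L_{tt}\propto L'_t$, a contradiction.

\emph{Step 2: the likelihoods agree up to a rescaling.} For $h=bt_1\dots t_n$, let $\gamma(h)=c(b)/\prod_{i}c(t_i)$. We claim that
\begin{align}
L'_h=\gamma(h)L_h. \label{eq:gauge}
\end{align}
We have shown this for $n=0$. If it holds for $h$, then \eqref{eq:node} gives $c(t)L'_{ht}\odot L_t=\gamma(h)L_{ht}\odot L_t$, and cancelling $L_t$ proves it for $ht$. Integration gives $Q'(h)=\gamma(h)Q(h)$, so we can define the continuous function
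\begin{align*}
\Delta(h)=\frac{Y'(h)}{\gamma(h)}-Y(h)=\frac{J'(h)}{\gamma(h)}-J(h).
\end{align*}
In particular, $\Delta(s)=1/c(s)-1$.

Now let $s=|h|$. We insert \eqref{eq:hidden} and \eqref{eq:gauge} into $L'_h(v^+)/\gamma(h)-L_h(v^+)=0$ and use $\gamma(hu)=\gamma(h)/c(u)$ to obtain
\begin{align*}
\int_{|v|}^s\left[\Delta(u)L_{hu}(v)+\Delta(hu)L_u(v)\right]\dd u=0.
\end{align*}
Taking $v=(0;t;v_1,v_2)$ with $0<t<s$ and cancelling $L_t$, we get
\begin{align}
\int_t^s\left[\Delta(u)L_{hut}(w)+\Delta(hu)L_{ut}(w)\right]\dd u=0\qquad\text{for all }w\in V_t. \label{eq:key}
\end{align}

\emph{Step 3: the rescaling is trivial.} Fix $w$ with $|w|<s$, divide \eqref{eq:key} by $s-t$ and let $t\uparrow s$. By continuity, the resulting identity extends to $|w|=s$, so that
\begin{align}
\Delta(s)L_{hss}+\Delta(hs)L_{ss}=0\qquad\text{on }V_s \label{eq:local}
\end{align}
for every history $h$ ending in $s$.

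Suppose that $\Delta(s)\ne0$ for some $s\in(0,T)$. The choice $h=Ts$ shows that $L_{ss}\ne0$, since $L_{Tsss}\neq0$. The choice $h=s$ gives
\begin{align}
L_{sss}=\kappa L_{ss}\qquad\text{with}\qquad\kappa=-\Delta(ss)/\Delta(s). \label{eq:kappa}
\end{align}
As $\gamma(ss)=1$ and $\gamma(sss)=1/c(s)$, we also have $L'_{ss}\ne0$ and $L'_{sss}=(\kappa/c(s))L'_{ss}$. Applying Lemma~\ref{lem:var} to both models, we find $\lambda(s,s)=\kappa>0$ and $\lambda'(s,s)=\kappa/c(s)$ almost surely. But then
\begin{align*}
\Delta(ss)=J'(ss)-J(ss)=\frac{\kappa}{c(s)}-\kappa=\kappa\Delta(s),
\end{align*}
and \eqref{eq:kappa} reads $\kappa=-\kappa$, a contradiction. Thus $c=1$ on $(0,T)$, and by continuity also at $T$.

\emph{Step 4: the life laws agree.} We now have $\gamma=1$, and the first term in \eqref{eq:key} vanishes. Integrating over $w$ gives
\begin{align*}
\int_t^s\Delta(hu)Q(ut)\dd u=0\qquad\text{for all }0<t<s=|h|.
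\end{align*}
Here $Q(ut)>0$ for $u>t$. If $\Delta(hs)$ were non-zero, the integrand would have a strict, constant sign for $t$ close to $s$. Hence $\Delta(hs)=0$, that is, $J'(hs)=J(hs)$. Together with \eqref{eq:gauge}, these are the hypotheses of Lemma~\ref{lem:life} with $c=1$.
\end{proof}

\subsubsection*{Implications for age dependence and superspreading}
Suppose that the rates are deterministic and continuous, that $\lambda(b,\tau)>0$ for $0<\tau<b$, and that individuals born at any $b>0$ can be sampled. Then (A1)--(A3) hold, and the support of $\Lambda$ ends when the individual is removed or reaches the present. The life law therefore gives the joint distribution of the time and the cause of removal, whose hazard rates are $\mu$ and $\psi$. It also gives $\rho(b)$, and $\lambda$ follows from $\mean{\Lambda(\tau)}=\lambda(b,\tau)P(\text{alive at }\tau)$. Within this class, all three rates are thus identifiable as functions of both time and age. Rates that do not depend on $b$ give Theorems 2.1 and 2.2 of \citet{DS26} and their combination.

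For random rates, the number of offspring up to the present is mixed Poisson with parameter $\int\Lambda$, and the generation-time density is proportional to $\mean{\Lambda}$. Under (A1)--(A3), both are identifiable for every date of birth. So is any dependence between an individual's fertility and its being sampled.

\subsubsection*{The condition on newborns cannot be dropped}
Consider the constant-rate model with $(\lambda,\mu,\rho)=(2,2,\frac12)$ and $\psi=0$. In a second model, also with $\psi=0$, a newborn has parameters $(3,1,1)$ with probability $\frac13$ and is inert otherwise. This model satisfies (A1) and (A2), but not (A3). Its fertile individuals form a constant-rate process with parameters $(1,1,1)$, and each of them also produces inert offspring at rate $2$.

For constant rates, the distribution of $\T$ depends only on $\lambda q(\tau)$ \citep{LP20}. Given $\T$, the counts are independent and Poisson distributed, with means obtained by integrating $2\lambda(1-q(\tau))$ along the branches \citep[Theorem A.1]{DS26}. If $\lambda=\mu$, then $q(\tau)=\rho/(1+\rho\lambda\tau)$. Both $(2,2,\frac12)$ and $(1,1,1)$ thus have $\lambda q=1/(1+\tau)$, and their hidden births have intensities $4-2/(1+\tau)$ and $2-2/(1+\tau)$. The inert offspring make up the difference exactly. The two models therefore yield the same distribution of $(\T,\B)$, although even their fertile individuals have different birth rates, death rates and sampling probabilities.

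\subsection{Identifiability from trees and generation counts}
If a pathogen changes at transmission, the change may affect the new host only. A branch then records only those births at which it passes to the newborn. Let $C_i$ be the number of such births on branch $i$. This includes the birth at the start of the branch if the branch begins with the newborn, but we do not count the birth of the founder. We call $\Gen=\{C_i\}$ the generation counts.

Inert individuals leave no trace in $(\T,\Gen)$. Let $a(b)$ be the probability that an individual born at $b$ is not inert. Deleting all inert individuals thins the births at time $\tau$ by the factor $a(\tau)$. We therefore define the \emph{reduced life law} at $b$ as the distribution of $(a\Lambda,\sigma)$, conditional on the individual not being inert. This deletion turns out to be the only source of congruence.

\begin{theorem}\label{th:gen}
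Two life-history models satisfying (A1) and (A2) yield the same distribution of $(\T,\Gen)$ if and only if their reduced life laws agree for all $b\in(0,T]$. In particular, the life laws are identifiable among such models without inert individuals.
\end{theorem}
\begin{proof}
The population without its inert individuals is a branching process with the reduced life laws, so these determine the distribution of the data.

For the converse, we let histories list only the births of successful offspring. Throughout this proof, we accordingly replace $\lambda(b,\tau)$ by $q(\tau)\lambda(b,\tau)$ in \eqref{eq:W}, and we let trees carry generation counts. The functions $U$ and $q$ are unchanged, and the thinned rates satisfy (A1). The tree of a successful newborn, with its own birth counted, has the probability density $R_t$ given by $R_t(v^+)=L_t(v)/q(t)$ and by $R_t=0$ on trees with stem count zero. The continuity and positivity statements of Lemma~\ref{lem:rec} remain valid, and the recursions become (see Appendix~\ref{sec:rec})
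\begin{align}
L_h(0;t;v_1,v_2)&=(L_{ht}\odot R_t)(v_1,v_2), \label{eq:node2}\\
L_h(v^+)&=\int_{|v|}^{|h|}Y(hu)R_u(v^+)\dd u. \label{eq:hidden2}
\end{align}

Again let $c=q'/q$. From $L'_T=c(T)L_T$, we get $L'_{Tt}\odot R'_t\propto L_{Tt}\odot R_t$ for $0<t<T$. The function $L_{Tt}$ does not vanish on all trees with stem count zero, because $L_{Ttt}\odot R_t\neq0$. It is therefore not proportional to $R'_t$, and Lemma~\ref{lem:factor} gives $R'_t\propto R_t$. Both are probability densities, so $R'_t=R_t$ and $L'_t=c(t)L_t$. Cancelling $R_t$ in \eqref{eq:node2} shows by induction that $L'_h=c(b)L_h$ for all histories starting with $b$.

Let $\Delta(h)=Y'(h)-c(b)Y(h)=J'(h)-c(b)J(h)$ and $s=|h|$. We compare \eqref{eq:hidden2} for the two models at $v=(0;t;v_1,v_2)$ and integrate over $v_1$ and $v_2$. This gives
\begin{align*}
\int_t^s\Delta(hu)\frac{Q(ut)}{q(u)}\dd u=0\qquad\text{for all }0<t<s.
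\end{align*}
As in Step 4 above, it follows that $\Delta(hs)=0$. We now apply Lemma~\ref{lem:life} to the thinned rates. It shows that, away from the inert life, the law of $(q'\Lambda',\sigma')$ is $c(b)$ times the law of $(q\Lambda,\sigma)$. These two laws thus agree conditional on not being inert. Comparing total masses gives $a'(b)=c(b)a(b)$ for every $b$, that is, $a'/q'=a/q$. Multiplying the trajectories by this common function shows that the reduced life laws agree.
\end{proof}

\subsection{Information in sequencing data under arbitrary bursts}
Suppose now that, in place of the counts, we observe the dated tree together with an evolutionary distance for each branch. For a branch of duration $\ell_i$ carrying $n_i$ bursts, this distance is
\begin{align*}
D_i=\omega\ell_i+\sum_{j=1}^{n_i}X_{ij}.
\end{align*}
The bursts $X_{ij}$ are independent of each other and of the population. They have an unknown common distribution $F\neq\delta_0$ on $[0,\infty)$, and $\omega\ge0$ is the unknown rate of a deterministic clock. The Poisson and gamma models treated by \citet{DS26} are special cases with $n_i=B_i+1$. Write $\Dist=\{D_i\}$.

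\begin{theorem}\label{th:burst}
Consider life-history models satisfying (A1) and (A2).
\begin{itemize}
\item[(i)] If $n_i=B_i+1$, the distribution of $(\T,\Dist)$ determines $F$, $\omega$ and the distribution of $(\T,\B)$.
\item[(ii)] If $n_i=C_i$, it determines $F$, $\omega$ and the distribution of $(\T,\Gen)$ among the models with $P(\lambda(b,b)>0)>0$ for some $b$.
\end{itemize}
\end{theorem}
\begin{proof}
Consider the two branches leaving the first branching point. Let $A$ consist of the first of them in case (i) and of both in case (ii). In either case, $A$ carries at least one burst. Let $E_\varepsilon$ be the event that the branches in $A$ exist, end in branching points and each last at most $\varepsilon$. It depends on $\T$ only. We show that, given $E_\varepsilon$, the probability that $A$ carries exactly one burst tends to one as $\varepsilon\to0$.

By \eqref{eq:node} and \eqref{eq:node2}, respectively, the probability of $E_\varepsilon$ with exactly one burst is at least
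\begin{align*}
\frac{1}{2q(T)}\iint Q(Tst)q(s)q(t)\dd t\dd s
\qquad\text{or}\qquad
\frac{1}{2q(T)}\iiint Q(Tst)\frac{Q(su)}{q(s)}\dd u\dd t\dd s,
\end{align*}
where $t$ and $u$ range over $(s-\varepsilon,s)$ and the second expression uses the thinned rates. We restrict $s$ to a non-degenerate compact interval in $(0,T)$ on which the integrand is positive at $t=u=s$. In case (ii), such an interval exists because $\mean{\lambda(s,s)}$ is continuous and positive somewhere. By continuity, the probability is at least a constant times $\varepsilon^{|A|}$ for small $\varepsilon$.

If $E_\varepsilon$ occurs with a further burst on $A$, the population contains $m=|A|+2$ birth events within time $\varepsilon$ such that the mother in each event but the first took part in an earlier one. The expected number of individuals is finite (Appendix~\ref{sec:rec}). For each choice of the first mother, there are finitely many patterns for the $m$ events, each with intensity at most $\mean{K^m}$. The probability of this case is thus $O(\varepsilon^{m-1})=O(\varepsilon^{|A|+1})$, which proves the claim.

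Let $D_A$ and $\ell_A$ be the total distance and duration of $A$. The distribution of $D_A$ given $E_\varepsilon$ converges weakly to $F$, so $F$ is determined. Let $x_0$ be the smallest point of its support. Since $A$ carries at least one burst, and exactly one with positive probability, $\omega$ is the essential infimum of $(D_A-x_0)/\ell_A$. Finally, let $\phi$ be the Laplace transform of $F$. For all $z_i\ge0$,
\begin{align*}
\mean{\e^{-\sum_i z_i(D_i-\omega\ell_i)}\,\middle|\,\T}=\mean{\prod_i\phi(z_i)^{n_i}\,\middle|\,\T}.
\end{align*}
As $F\ne\delta_0$, the range of $\phi$ contains an open subinterval of $(0,1)$. The joint generating function of the $n_i$ given $\T$ is therefore known on an open box, and this determines its coefficients.
\end{proof}

\section{Discussion}
Hidden birth events were known to separate birth from death in a population of identical individuals \citep{DS26}. We have shown that, under (A1)--(A3), they determine the whole life law of every cohort. In particular, within this class, age dependence or superspreading cannot be mimicked by changing rates or changing sampling effort. By Theorem~\ref{th:burst}, the conclusion persists when births are seen only through independent bursts with a common, unknown distribution.

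Our counterexample also marks a limit of the approach. Births of inert individuals, such as failed infections or abortive speciations, inflate the counts. They can then be confused with a higher turnover and a lower sampling probability, even for constant rates. Generation counts are not affected in this way: by Theorem~\ref{th:gen}, they determine the process of the remaining individuals however many inert ones there are.

Several cases lie outside our results. We assume a dated tree and do not treat stochastic molecular clocks. Types are not inherited, and the mother is unchanged by a birth, which excludes cell-cycle models in which both daughters start anew. Assumption (A2) excludes a latent period with a strictly positive minimum. Finally, identifiability concerns the distribution of the data. The general proofs rely on very short branches and on moments of all orders, and they do not say how much data is needed. For age-dependent death with extant sampling, Appendix~\ref{sec:explicit} shows that mean counts already suffice, which makes this case a natural starting point for estimation.

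\appendix

\section{The likelihood of trees with counts in life-history models}
\label{sec:rec}
We condition on the first event along the stem, as is usual for trait-dependent birth-death models \citep{M07}.

\begin{proof}[Proof of Lemma~\ref{lem:rec}]
Types along a line of descent are independent. Generation $n$ therefore has expected size at most $(T\,\mathbb E(K))^n/n!$, and the expected total number of individuals is finite.

Fix the type of an individual born at $b$ and alive at $s$. With probability $G(b,u)/G(b,s)$, nothing happens to it between $s$ and $u$. If its tree is non-empty, its next event is a sampling event, a visible birth or a hidden birth. After a birth at $u$, the trees of the mother and the newborn are independent. They have densities $M_{b,u}$ and $L_u$, and are empty with probabilities $1-U(b,u)$ and $Y(u)$. We can therefore define the densities, by induction on the number of visible and hidden births in the tree, through
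\begin{align*}
G(b,s)M_{b,s}(0;0)&=G(b,0)\rho(b),\\
G(b,s)M_{b,s}(0;\sigma)&=G(b,\sigma)\psi(b,\sigma)\qquad(\sigma>0),\\
G(b,s)M_{b,s}(0;t;v_1,v_2)&=G(b,t)\lambda(b,t)\,(M_{b,t}\odot L_t)(v_1,v_2),\\
G(b,s)M_{b,s}(v^+)&=\int_{|v|}^sG(b,u)\lambda(b,u)\left[Y(u)M_{b,u}(v)+(1-U(b,u))L_u(v)\right]\dd u .
\end{align*}
Multiplying by $\prod_i\lambda(b,t_i)$ and taking expectations gives \eqref{eq:node} and \eqref{eq:hidden}. This does not require the times to be distinct.

Successful offspring are born at rate $q(u)\lambda(b,u)$. Hence
\begin{align}
1-U(b,s)=(1-\rho(b))H(0)+\int_0^s\mu(b,x)H(x)\dd x, \label{eq:U}
\end{align}
where $H(x)=\exp\left(-\int_x^s[q(u)\lambda(b,u)+\mu(b,u)+\psi(b,u)]\dd u\right)$. By (A1), the rates are uniformly continuous as maps from the compact set $\{0\le\tau\le b\le T\}$ to the integrable random variables. Their time integrals, also with the bounded weight $q$, are thus continuous in mean as functions of $b$ and the limits of integration. It follows that $G$, $H$ and $U$ are continuous in probability. They are bounded by one, and all moments of $K$ are finite. By dominated convergence, $J(h)$, $Q(h)$, $Y(h)$ and $L_h(0;\sigma)$ are bounded and continuous for histories of any fixed length, and $q(b)=\mean{U(b,b)}$ is continuous on $[0,T]$. Induction with \eqref{eq:node} and \eqref{eq:hidden} extends boundedness and continuity to trees of any fixed shape and counts.

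Assumption (A2) gives $q>0$ on $(0,T]$. For $s>0$, the averages $\varepsilon^{-1}\int_{s-\varepsilon}^s\lambda(b,u)\dd u$ converge to $\lambda(b,s)$ in mean, and so almost surely along a subsequence. On the event $\{\lambda(b,s)>0\}$, we thus have $\int_0^sq(u)\lambda(b,u)\dd u>0$ almost surely. As the removal rate is at most $K$, the individual then has successful offspring with positive probability, that is, $U(b,s)>0$. The last claim follows from (A2) and $G>0$.
\end{proof}

For generation counts, the births of unsuccessful offspring play no role, and we condition on the first of the other events. This replaces $\lambda$ by $q\lambda$. After a successful birth at $u$, the newborn contributes the density $R_u$. If the mother's remaining tree is non-empty, we see a branching point, which gives \eqref{eq:node2}. Otherwise the branch continues with the newborn, which gives \eqref{eq:hidden2}. Continuity and positivity follow as above. The division by $q(u)$ in $R_u$ does not affect boundedness, because $W_{hu}$ now contains the factor $q(u)$.

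\section{Explicit reconstruction of age-dependent death rates with extant sampling}
\label{sec:explicit}
Let the birth rate $\lambda(\tau)>0$ and the death rate $\mu(b,\tau)$ be deterministic and continuous, let $\psi=0$, and let $\rho\in(0,1]$ be constant. Write $S(b,u)=\exp(-\int_u^b\mu(b,x)\dd x)$ for the survival function and $\lambda_p=\lambda q$ for the pulled birth rate. The distribution of $\T$ determines $\lambda_p$ and nothing else \citep{LS13}. The proof below uses the decomposition of the tree that underlies this fact.

\begin{theorem}
In this setting, there is a continuous function $g(b,u)$, $0\le u\le b\le T$, with the following properties. Given $\T$, the mean number of hidden birth events is
\begin{align}
\int_s^Tg(T,u)\dd u\qquad\text{and}\qquad\frac12\int_t^s\left[g(T,u)+g(s,u)\right]\dd u \label{eq:means}
\end{align}
on a stem that splits at $s$ and on a branch running from that split to time $t$, respectively. These means determine $g$. Let $r(b,u)=g(b,u)-\frac12g(u,u)$, and let $k$ be the unique continuous solution of the Volterra equation
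\begin{align}
r(b,u)=k(b,u)+\int_u^bk(b,x)r(x,u)\dd x. \label{eq:volterra}
\end{align}
Then $\lambda(\tau)=\lambda_p(\tau)+\frac12g(\tau,\tau)$, $\rho=\lambda_p(0)/\lambda(0)$, and
\begin{align}
S(b,u)=\frac{\lambda_p(b)}{\lambda(b)}\left[1+\frac{k(b,u)}{\lambda_p(u)}-\int_u^bk(b,x)\dd x\right]. \label{eq:S}
\end{align}
\end{theorem}
\begin{proof}
We assign a line to each successful newborn. If the individual is sampled, the line follows it to the present. Otherwise, the line follows it until its last successful birth, passes to that offspring and continues by the same rule. Let $y(b,u)=S(b,u)(1-U(b,u))$. The passing times form a decreasing Markov chain with sub-probability transition density
\begin{align*}
k(b,u)=\lambda_p(u)y(b,u)/q(b).
\end{align*}
For a line started at $b$, their intensity $r(b,u)$ is the sum of the iterated kernels of $k$. It is continuous and satisfies \eqref{eq:volterra}.

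The event that an individual passes the line on at $u$, or carries it to the present, puts no condition on its earlier births. Given the passing times, the other births along the line are therefore independent Poisson processes of successful births, with rate $\lambda_p$, and of unsuccessful births, with rate $\lambda-\lambda_p$. Each of these successful births starts a new, independent line. Thus $\T$ is a pure-birth tree with rate $\lambda_p$, and at each branching point both branches are equally likely to be the new line. The hidden births on a line are its passing times and the unsuccessful births. They are independent of the branching and have intensity
\begin{align*}
g(b,u)=r(b,u)+\lambda(u)-\lambda_p(u).
\end{align*}
This proves \eqref{eq:means}. Differentiating the first mean in $s$ and the second in $t$ recovers $g$.

Since $y(u,u)=1-q(u)$, we have $r(u,u)=k(u,u)=\lambda(u)-\lambda_p(u)$. This gives the stated formulas for $\lambda$ and $r$, and $\rho=q(0)$ gives the one for $\rho$. Finally, \eqref{eq:U} implies $\partial_uy=\partial_uS-\lambda_py$. Integrating from $u$ to $b$, we obtain
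\begin{align*}
S(b,u)=q(b)+y(b,u)-\int_u^b\lambda_p(x)y(b,x)\dd x,
\end{align*}
which is \eqref{eq:S}.
\end{proof}

\end{document}
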